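# Online Planning with Imperfect Simulation: Forecast Errors Need Not Accumulate

Claude

*Autonomous unpublished manuscript*

An online planner consults a forecast in every period, and every one of these forecasts is wrong. We determine how much this must cost when the objective is a concave Lipschitz function of $K$ time-averaged metrics. We measure a forecast by its *one-shot error* $\eta$: the largest loss it can cause in a single trade at linear prices, judged against the realized future. For every sequence of scenarios and of convex forecasts, our algorithm has regret $O(K^5\eta\log(K\Gamma))$ against the hindsight optimum over $\Gamma$ periods, plus a term of order $\mathrm{poly}(K)\log\Gamma/\Gamma$. It does not need to know $\eta$. The bound holds on every sample path for divisible decisions, and with high probability for indivisible decisions and oblivious inputs. The policy that simply trusts the forecast can lose order $\sqrt\eta$. For fixed $K$ and small $\eta\ge1/\Gamma$, we prove that the optimal worst-case regret is $\Theta(\eta\log(1/\eta))$. As an application, we consider network revenue management with independent non-stationary requests and reward densities bounded below on $[0,1]$. One path from a biased simulator then gives a revenue loss that is, up to logarithmic factors, independent of the horizon apart from a term quadratic in the bias.

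*Key words*: Online Planning; Imperfect Forecast; Offline Simulation; Bid Prices; Minimax Regret

## 1. Introduction

Cheung, Lyu, Teo and Wang (2020) showed how to turn offline simulation into an online policy for a broad class of planning problems. Their decision maker (DM) computes a list of weight vectors from simulated scenarios, and in each period maximizes a randomly chosen weighted sum of the metrics. With independent scenarios and an exact simulator, the regret is $\tilde O(\Gamma^{-1/2})$. Their paper closes by asking what happens when the simulator is wrong, and observes that no universal way of relating forecast error to planning performance is known.

The usual answers compare probability distributions, in total variation or Wasserstein distance. Such distances charge for every mistake, whether or not it affects a decision. A more direct measure is the loss that the forecast causes in one decision. The planner, however, makes $\Gamma$ decisions, and the standard analysis adds up their losses. We therefore ask: **if a forecast is good enough for any one decision, is it good enough for all of them together?**

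For the natural policy, it is not.

EXAMPLE 1 (RISING FARES). An airline has $\Gamma/2$ seats, and request $\gamma$ offers the fare $\gamma/\Gamma$. In every period, the forecast understates each future fare by $s\le1/2$, where $s\Gamma$ is an integer. At any bid price, this misclassifies at most $s\Gamma$ requests, each at a cost of at most $s$. After dividing by $\Gamma$, the loss in any single decision is at most $\eta=s^2$.

Suppose the airline re-solves its forecast problem in every period and breaks ties by selling. It starts to sell $s\Gamma$ periods too early. Each sale raises the bid price by $1/\Gamma$, and the next fare is higher by the same amount, so the airline keeps selling until it runs out. Every seat goes for $s$ less than it should, and the regret is $s/2=\sqrt\eta/2$. Given the same forecasts, the algorithm of this paper has regret $O((s^2+1/\Gamma)\log\Gamma)$. ■

Our **main contributions** are as follows.

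- We show that one-shot errors need not accumulate. The regret over the whole horizon is controlled by the *largest* one-shot error, up to a factor $O(K^5\log(K\Gamma))$ (Theorem 1). The scenarios are arbitrary, and successive forecasts may contradict one another. As in Cheung et al. (2020), decisions come from random weight vectors. The distribution of the weights changes only $O(K\log(K\Gamma))$ times, and it is spread along the directions of its own earlier changes.

- We show that a logarithmic factor and a polynomial dependence on $K$ are unavoidable, even when the DM knows the law of the scenarios (Theorem 2). For fixed $K$, this determines the minimax regret up to a constant.

- We bound the regret under arbitrary correlation by the regret of a problem with *one decision and two scenarios* (Theorem 3). For independent requests with reward densities bounded below, this gives polylogarithmic revenue loss from a single sample path, plus a term quadratic in the simulator's bias (Theorem 4).

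Section 2 reviews related work. Section 3 presents the model, the algorithm and the two main bounds. Section 4 treats correlated scenarios, Section 5 gives the application, and Section 6 concludes. Proofs are in Appendix A.

**Notation.** We fix an $\ell_p$ norm $\|\cdot\|$ on $\mathbb R^K$, with dual norm $\|\cdot\|_*$. We write $D=\|\mathbf 1_K\|$ and $B_*(L)=\{\theta:\|\theta\|_*\le L\}$. The letter $C$ denotes absolute constants, and $\Gamma\ge2$.

## 2. Literature Review

Agrawal and Devanur (2015) studied this class of problems under stationary and randomly permuted inputs. For independent non-stationary inputs, Cheung et al. (2020) obtained regret $\tilde O(\Gamma^{-1/2}+\Psi)$, where $\Psi$ is a forecast error of total variation type. Jiang, Li and Zhang (2020) replaced $\Psi$ by an average of per-period Wasserstein distances for budget-constrained problems. They proved that the resulting rate is optimal in terms of that measure, and that static policies cannot attain it. These are the closest results to ours. Both assume independence, are of first order in the forecast error, and do not go below $\Gamma^{-1/2}$. Other forms of advice include a predicted shadow price (An et al. 2024) and a convex set of possible demands (Golrezaei et al. 2023).

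A second stream bounds regret by summing per-period disagreements with the hindsight solution (Vera and Banerjee 2021, Besbes et al. 2025). The sum is then controlled through distributional assumptions. For instance, Jiang, Ma and Zhang (2025) obtained polylogarithmic regret for known reward densities that are bounded below. Balseiro et al. (2023) and Feng et al. (2026) studied non-stationary allocation with one sample per period. Our main theorem replaces a sum of errors by a maximum, on every sample path.

Under general correlation, Cetin et al. (2025) and Zhang and Jaillet (2025) approach the best non-anticipatory policy. They use an exact conditional simulator and effort exponential in a power of the inverse accuracy. Our benchmark is the hindsight optimum, and our forecasts may be wrong.

Several ingredients come from elsewhere. Judging a prediction by the loss of the decision it induces follows Elmachtoub and Grigas (2022). Vee et al. (2010) used smoothing to make allocation plans robust. Averaging the maximizers of random linear functions is the Steiner point construction, used for online problems by Bubeck et al. (2020). Updating only when a determinant doubles is due to Abbasi-Yadkori et al. (2011). Our lower bound uses a martingale dual certificate, in the spirit of Brown et al. (2010). To our knowledge, the self-generated smoothing in Algorithm 1 and its analysis are new.

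## 3. Models and Analysis

### 3.1. Problem Description

In period $\gamma=1,\dots,\Gamma$, the DM observes a scenario $\omega_\gamma$ and chooses an outcome from a compact set $\mathcal F(\omega_\gamma)\subseteq[0,1]^K$. We first allow divisible decisions $a_\gamma\in\mathrm{Conv}(\mathcal F(\omega_\gamma))$, and round them afterwards. The state after period $t$ is $y_t=\frac1\Gamma\sum_{\gamma\le t}a_\gamma$, and the DM wants to maximize $\phi(y_\Gamma)$. We make no assumption on how the scenarios are generated.

**Assumption 1.** *The objective is $\phi(y)=\min_{\theta\in\Theta}\{\psi(\theta)+\theta^\top y\}$. The set $\Theta\subseteq B_*(L)$ is compact and convex, of dimension $k\in\{1,\dots,K\}$. The function $\psi$ is convex and $D$-Lipschitz with respect to $\|\cdot\|_*$.*

Every concave $L$-Lipschitz function on $[0,1]^K$ has this form, with $\Theta=B_*(L)$ and $\psi(\theta)=\max_{y\in[0,1]^K}\{\phi(y)-\theta^\top y\}$. The formula extends $\phi$ to $\mathbb R^K$. A convex feasibility set enters by subtracting a multiple of the distance to it.

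**Assumption 2.** *The DM has a measurable oracle $o_\gamma(\theta)\in\arg\max_{f\in\mathcal F(\omega_\gamma)}\theta^\top f$.*

Let $V_t(y)$ be the best objective attainable from state $y$ after period $t$, by a DM who knows the remaining scenarios. By the minimax theorem,
$$V_t(y)=\min_{\theta\in\Theta}\{\psi(\theta)+\theta^\top y+H_t(\theta)\},\qquad H_t(\theta)=\frac1\Gamma\sum_{\gamma>t}\max_{f\in\mathcal F(\omega_\gamma)}\theta^\top f. \tag{1}$$
The regret is $\mathrm{Reg}=V_0(0)-\phi(y_\Gamma)$.

**Assumption 3.** *After each period $t=0,\dots,\Gamma$, the DM holds a forecast $\hat H_t$ of $H_t$. It is a convex Lipschitz function on $\Theta$.*

For example, $\hat H_t$ may be computed from simulated continuations. We define $\hat V_t$ by (1), with $\hat H_t$ in place of $H_t$. A minimizing $\theta$ is a *forecast bid price* at $y$.

### 3.2. The One-Shot Error of a Forecast

Suppose a spot market opens once, after period $t$, and lets the DM move to any state at the linear prices $\theta\in\Theta$. Moving to $y$ loses
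$$\mathrm{gap}_t(y,\theta)=\sup_{y'}\{V_t(y')-\theta^\top y'\}-\{V_t(y)-\theta^\top y\}.$$

DEFINITION 1. The one-shot error $\eta_t$ is the supremum of $\mathrm{gap}_t(y,\theta)$ over all $\theta\in\Theta$ and all maximizers $y$ of $\hat V_t(y)-\theta^\top y$. We write $\eta=\max_t\eta_t$.

PROPOSITION 1. *(a) If $g$ is a subgradient of $\psi+\hat H_t$ on $\Theta$ at $\theta$, then it is an $\eta_t$-subgradient of $\psi+H_t$. That is, for all $\theta'\in\Theta$,*
$$(\psi+H_t)(\theta')\ge(\psi+H_t)(\theta)+g^\top(\theta'-\theta)-\eta_t.$$
*(b) We have $\eta_t\le2\sup_\Theta|H_t-\hat H_t|$.*

Part (b) can be very loose. In Example 1, the values are wrong by order $s$, while $\eta\le s^2$. Adding a constant to $\hat H_t$ leaves $\eta_t$ unchanged.

A single forecast of the whole horizon is a special case. Suppose $|\hat H_0-H_0|\le\delta$, and let $\hat H_t$ be the largest convex $D$-Lipschitz minorant of $\hat H_0-(H_0-H_t)$ on $\Theta$. The DM can compute it, because $H_0-H_t$ depends only on the past. It lies within $\delta$ of $H_t$, so $\eta\le2\delta$.

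### 3.3. Planning with One-Shot Accurate Forecasts

**The Algorithm.** The DM uses a random weight vector $b+N$, where $b$ is a center and $N$ is mean-zero noise. The noise must be wide enough to average out the errors in the bid prices, but wide noise also produces poor decisions. We resolve this by building the noise from weight vectors that were nearly optimal in the past.

The algorithm keeps a *memory* of pairs $\theta_i^-,\theta_i^+\in\Theta$, with weights $\pi_i>0$ that sum to one. Put $d_i=\theta_i^+-\theta_i^-$. Let the $\xi_i$ be independent, with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. Define
$$X=\sum_i\pi_i\Big(\frac{1+\xi_i}2\theta_i^++\frac{1-\xi_i}2\theta_i^-\Big),\qquad N=\frac{X-\mathbb EX}5=\frac1{10}\sum_i\pi_i\xi_id_i .$$
A center $b$ is *feasible* if $b+N\in\Theta$ for all values of $\xi$. Since $X\in\Theta$, every point of $\frac45\Theta+\frac15\mathbb EX$ is feasible. The routine $\mathrm{Solve}(t)$ returns a feasible minimizer of
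$$b\mapsto\mathbb E\,\hat G_t(b+N),\qquad\text{where }\hat G_t(\theta)=\psi(\theta)+\theta^\top y_t+\hat H_t(\theta).$$

Fix affinely independent $v_0,\dots,v_k\in\Theta$ such that every point of $\Theta$ has barycentric coordinates in $[-2,2]$. A simplex of maximum volume will do (cf. Awerbuch and Kleinberg 2008). We write differences of points of $\Theta$ in the basis $(v_i-v_0)_{i=1}^k$, and set
$$M=\sum_i\pi_i^3d_id_i^\top,\qquad\lambda=\frac1{4k},\qquad R^2=\frac7{\lambda^3}.$$

**Algorithm 1** Planning with self-generated smoothing.

1. **Input:** an initial width $\sigma\in(0,1]$.
2. Let $\theta^0$ minimize $\hat G_0$ over $\Theta$.
3. For $i=1,\dots,k$, store $\theta_i^-=(1-\sigma)\theta^0+\sigma v_0$ and $\theta_i^+=(1-\sigma)\theta^0+\sigma v_i$ with weight $1/k$.
4. Set $b\leftarrow\mathrm{Solve}(0)$.
5. **For** $\gamma=1,\dots,\Gamma$:
   - Observe $\omega_\gamma$ and choose $a_\gamma=\mathbb E\,o_\gamma(b+N)$.
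   - Compute $z_\gamma=\mathrm{Solve}(\gamma)$.
   - If $(z_\gamma-b)^\top M^{-1}(z_\gamma-b)>R^2$, perform an **update**. Multiply all weights by $1-\lambda$, store the pair $(b,z_\gamma)$ with weight $\lambda$, and set $b\leftarrow\mathrm{Solve}(\gamma)$ with the new memory.

Each period requires at most two $k$-dimensional convex programs. We treat these programs, and the expectations over $\xi$, as computed exactly.

**Main Results.**

THEOREM 1. *Suppose Assumptions 1–3 hold. For every sequence of scenarios and forecasts, Algorithm 1 makes at most $Ck\log(2k/\sigma)$ updates, and*
$$\mathrm{Reg}\le C\Big(k^5\eta+\frac{kLD}\Gamma\Big)\log\frac{2k}\sigma+4\sigma LD .$$
*Suppose also that the scenarios and forecasts are independent of the DM's coin flips. Then the decisions can be rounded online to points of $\mathcal F(\omega_\gamma)$. With probability at least $1-\beta$, rounding adds at most $CLD\sqrt K\log(K\Gamma/\beta)/\Gamma$ to the regret.*

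The choice $\sigma=1/\Gamma$ needs no knowledge of $\eta$.

We outline the proof. Let $G_t$ be the true counterpart of $\hat G_t$. Its minimum falls from $V_0(0)$ to $\phi(y_\Gamma)$, so the regret is the total fall. Between updates, the gradient of the smoothed $G_t$ at $b$ stays exactly constant. The forecast error is therefore paid once per update, and not once per period. Each update doubles $\det M$, so updates are rare.

It remains to pay for the smoothing. By convexity, its cost is at most one fifth of the fall of $G_t$ at the stored points. Those points were near-minimizers when they were stored, so they cannot fall much further than the minimum does. The cost of smoothing is thus a fraction of the regret itself, and can be absorbed.

### 3.4. A Matching Lower Bound

THEOREM 2. *There is an absolute constant $c>0$ with the following property. Let $K\ge2$ and $1/\Gamma\le\bar\eta\le K^{-150}$, and let $\phi(y)=-\|y-\frac12\mathbf 1_K\|$. There are deterministic forecasts and a random scenario sequence, with $\eta\le\bar\eta$ surely, such that every non-anticipatory policy satisfies*
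$$\mathbb E[\mathrm{Reg}]\ge c\,\frac K{\log K}\,\bar\eta\log\frac1{\bar\eta}.$$
*This holds even if decisions are divisible and the law of the sequence is known.*

Take $\sigma=\bar\eta$ in Theorem 1. For fixed $K$, $L=1$ and $\bar\eta$ in the range above, the minimax regret under the promise $\eta\le\bar\eta$ is then $\Theta(\bar\eta\log(1/\bar\eta))$.

## 4. Extension: Correlated Scenarios

Suppose that after each period $t$ the DM holds just one candidate continuation $\hat\omega_{t+1},\dots,\hat\omega_\Gamma$, and computes $\hat H_t$ from it by (1). Let $\widehat{\mathrm{gap}}_t$ be the gap function of $\hat V_t$, and define
$$\Delta_t=\sup_{\theta\in\Theta}\ \inf_y\ \tfrac12\big[\mathrm{gap}_t(y,\theta)+\widehat{\mathrm{gap}}_t(y,\theta)\big].$$
This is the *optimal* regret in a problem with one decision and two scenarios. The DM trades once, at the least favorable prices, knowing that the future is equally likely to be the true continuation or the candidate.

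THEOREM 3. *Suppose Assumptions 1 and 2 hold. With these forecasts and $\sigma=1/\Gamma$, Algorithm 1 satisfies, on every sample path,*
$$\mathrm{Reg}\le Ck^5\log(k\Gamma)\Big(\log\Gamma\cdot\max_t\Delta_t+\frac{LD}\Gamma\Big).$$

For an arbitrarily correlated process, the candidate may be one simulated continuation. The theorem then controls the realized objective. The correlated extension in Cheung et al. (2020) controls only $\phi$ of the expected outcome.

If the DM knows only a set $\mathcal U$ of possible sequences, the candidate may be any member of $\mathcal U$ that agrees with the history. The regret is then controlled by the worst pair of members with a common past. Conversely, if the spot market does open after that common past, no policy can hold its worst-case regret below the $\Delta_t$ of that pair.

## 5. Application in Network Revenue Management

There are $m$ resources with integer capacities $B_i\le\Gamma$. Request $\gamma$ offers a reward $r_\gamma\in[0,1]$ for a bundle $A_\gamma\in\{0,1\}^m$. It must be accepted or rejected at once, and capacities may never be exceeded.

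The requests are independent, with unknown laws $\Xi_\gamma$ that may vary arbitrarily over time. Before the horizon starts, the DM receives one independent sample path from a simulator with laws $\tilde\Xi_\gamma$. The simulated requests are also independent across periods. The simulator's bias in period $\gamma$ is measured by
$$\chi_\gamma^2=\mathbb E_{\Xi_\gamma}\big[(d\tilde\Xi_\gamma/d\Xi_\gamma-1)^2\big].$$

THEOREM 4. *Suppose that under each $\Xi_\gamma$, and given the bundle, the reward has a density of at least $\nu>0$ on $[0,1]$. There is a feasible online policy, using neither $\nu$ nor the $\chi_\gamma$, whose total revenue loss against the hindsight optimum is at most*
$$\frac{Cm^5\log^2(m\Gamma)}\nu\Big(m\log\frac{m\Gamma}\beta+\sum_{\gamma=1}^\Gamma\chi_\gamma^2\Big)$$
*with probability at least $1-\beta$.*

If the simulated probabilities have relative error at most $\epsilon$, the loss is $\tilde O(1+\epsilon^2\Gamma)$ for fixed $m$ and $\nu$. The bounds of Cheung et al. (2020) and Jiang, Li and Zhang (2020), which need no density condition, give $\tilde O(\sqrt\Gamma+\epsilon\Gamma)$. Theorem 4 does not require a unique or non-degenerate dual solution, or a minimum arrival rate for any bundle.

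## 6. Concluding Remarks

For a fixed number of metrics, a forecast that supports any single decision supports the whole horizon, at the price of one logarithm. That logarithm is necessary. The result uses the additive dynamics of the planning model, and it measures error against the realized future. We make no such claim for approximate value functions in general dynamic programs.

Two questions remain. First, the dependence on $K$ lies between $K/\log K$ and $K^5$. Second, $\eta$ is a supremum over all states and prices, so it can be pessimistic on a given instance. With finitely many request types it is typically of order $\Gamma^{-1/2}$, and our bound does not recover the bounded total loss of Vera and Banerjee (2021).

# Appendix

## A. Proofs

### A.1. Proof of Proposition 1

By (1) and Fenchel duality, $\sup_{y'}\{V_t(y')-\theta^\top y'\}=\psi(\theta)+H_t(\theta)$ for $\theta\in\Theta$. Hence
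$$\mathrm{gap}_t(y,\theta)=\psi(\theta)+\theta^\top y+H_t(\theta)-V_t(y). \tag{2}$$
The same identity holds for the forecast. It shows that $y$ maximizes $\hat V_t(y)-\theta^\top y$ exactly when $\theta$ is a forecast bid price at $y$. Thus $\eta_t$ is the largest suboptimality, in problem (1), of a forecast bid price.

In (a), $\theta$ is a forecast bid price at $y=-g$, and the claim follows. For (b), a minimizer of one function is suboptimal for another by at most twice their uniform distance. ■

### A.2. Proof of Theorem 1

We begin with a one-dimensional lemma. It says that approximate subgradients are accurate on average.

LEMMA 1. *Let $G:[-1,1]\to[0,\infty)$ be convex and Lipschitz. Let $\hat g$ be bounded and measurable, with $\hat g(x)$ an $\eta$-subgradient of $G$ at almost every $x$. Let $\xi$ have density $\frac{15}{16}(1-x^2)^2$. For $0<s\le1/8$,*
$$\big|\mathbb E[\hat g(\xi)-G'(\xi)]\big|\le2\eta/s+60s\,\mathbb EG(\xi).$$

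PROOF. Put $P(x)=(1-x^2)^2$ and $T(x)=x+sP(x)$. We have $|P'|\le2$, $(P')^2\le16P$ and $|P''|\le8$. So $T$ is an increasing bijection of $[-1,1]$, with $T'\ge3/4$. Also $|T^2-x^2|\le2sP\le(1-x^2)/4$, which gives $P\le2P(T)$.

The subgradient property gives $sP\hat g\le G(T)-G+\eta$. Since $\int G=\int G(T)(1+sP')$, integration yields
$$\int\hat gP\le-\int G(T)P'+2\eta/s.$$
Integration by parts gives $\int G'P=-\int GP'=-\int G(T)P'(T)T'$. Moreover,
$$P'(T)T'-P'=(P'(T)-P')T'+s(P')^2\le8sPT'+16sP\le60sP(T)T'.$$
As $G\ge0$, we obtain $\int(\hat g-G')P\le2\eta/s+60s\int GP$. Reflecting $x\mapsto-x$ gives the opposite inequality. ■

**Step 1: Setup.** Let $G_t(\theta)=\psi(\theta)+\theta^\top y_t+H_t(\theta)$ and $\zeta=LD/\Gamma$. Then $\min_\Theta G_0=V_0(0)$ and $\min_\Theta G_\Gamma=\phi(y_\Gamma)$. The function
$$\ell_\gamma(\theta):=G_{\gamma-1}(\theta)-G_\gamma(\theta)=\frac1\Gamma\max_{f\in\mathcal F(\omega_\gamma)}\theta^\top(f-a_\gamma)$$
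is convex, and takes values in $[0,\zeta]$ on $\Theta$.

For a given memory and time $t$, write $\bar G_t(b)=\mathbb EG_t(b+N)$ and define
$$\mu=\min_\Theta G_t,\qquad u=\min_{b\text{ feasible}}\bar G_t(b),\qquad\alpha=\sum_i\pi_i\frac{G_t(\theta_i^-)+G_t(\theta_i^+)}2,\qquad\Phi=u-\frac\alpha2 .$$
Convexity gives $\mathbb EG_t(X)\le\alpha$. Testing the center $\frac45\theta^*+\frac15\mathbb EX$, where $\theta^*$ minimizes $G_t$, gives $\mu\le u\le\frac45\mu+\frac15\alpha$. Hence
$$0\le u-\mu\le\frac{\alpha-u}4,\qquad\Phi\le\frac\mu2. \tag{3}$$

The $d_i$ span the directions of $\Theta$, so $b+N$ has a density on the affine hull of $\Theta$. On that hull, the gradient $\hat g_t$ of $\hat G_t$ exists almost everywhere in $\Theta$. By Proposition 1(a), it is an $\eta$-subgradient of $G_t$.

If $z=\mathrm{Solve}(t)$, first-order optimality gives
$$\mathbb E[\hat g_t(z+N)]^\top(x-z)\ge0\quad\text{for all feasible }x. \tag{4}$$
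Averaging the $\eta$-subgradient inequality and using (4), we get
$$\bar G_t(z)\le u+\eta. \tag{5}$$

**Step 2: The number of updates.** An update replaces $M$ by $(1-\lambda)^3M+\lambda^3dd^\top$, where $d^\top M^{-1}d>7/\lambda^3$. This multiplies $\det M$ by at least $8(1-\lambda)^{3k}\ge2$.

Initially, $\det M=(\sigma^2/k^3)^k$. Each $d_i$ has coordinates in $[-4,4]$, so $\mathrm{tr}\,M\le16k$ and $\det M\le16^k$ at all times. The number of updates is therefore at most
$$n=k\log_2(16k^3/\sigma^2).$$

For the analysis, we also perform an update after period $\Gamma$ if none occurs there. The updates then divide the horizon into at most $n+1$ phases.

Fix a phase, consisting of the periods $\tau+1,\dots,t$, with center $b$ and noise $N$. We use the following notation.

- $\mu,u,\alpha,\Phi$ are the values at the start of the phase.
- $u',\alpha',\Phi'$ are the values at time $t$, before the update.
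- $u^+,\alpha^+,\Phi^+$ are the values after the update.

Since $G_t\le G_\tau$, we have $u'\le u$ and $\alpha'\le\alpha$.

**Step 3: The cost of smoothing.** Let $\gamma$ be a period of the phase, and put $W=(o_\gamma(b+N)-a_\gamma)/\Gamma$. The choice of $a_\gamma$ gives $\mathbb EW=0$. Therefore
$$\mathbb E\ell_\gamma(b+N)=\mathbb E[W^\top(b+N)]=\tfrac15\mathbb E[W^\top X]\le\tfrac15\mathbb E\ell_\gamma(X).$$
Summing over the phase, and using the convexity of $\ell_\gamma$, gives
$$\bar G_t(b)\ge\bar G_\tau(b)-\frac{\alpha-\alpha'}5\ge u-\frac{\alpha-\alpha'}5. \tag{6}$$

**Step 4: The cost of forecast error.** Let $\partial\psi$ be a measurable subgradient selection. For $\tau\le j\le t$, the vector
$$g_j(\theta)=\partial\psi(\theta)+y_j+\frac1\Gamma\sum_{\gamma>j}o_\gamma(\theta)$$
is a subgradient of $G_j$ at $\theta$. Because $a_\gamma=\mathbb Eo_\gamma(b+N)$ during the phase, the mean $q=\mathbb Eg_j(b+N)$ does not depend on $j$. It is a subgradient at $b$ of each $\bar G_j$.

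Put $\hat q=\mathbb E\hat g_\tau(b+N)$ and $Q=\bar G_\tau(b)-\mu$. By (3) and (5),
$$Q\le(\alpha-u)/4+\eta .$$
Apply Lemma 1 to $G_\tau(b+N)-\mu$ as a function of $\xi_i$, and then average over the other coordinates of $\xi$. For every $i$ and every $s\le1/8$, this gives
$$|(q-\hat q)^\top\pi_id_i|\le20\eta/s+600sQ .$$

Now let $x$ be feasible, and suppose $d=x-b$ satisfies $d^\top M^{-1}d\le R^2$. Then $d=\sum_ic_i\pi_id_i$ with $c_i=\pi_i^2d_i^\top M^{-1}d$. By the Cauchy–Schwarz inequality,
$$\sum_i|c_i|\le\Big(\sum_i\pi_i\Big)^{1/2}\Big(\sum_i\pi_i^3(d_i^\top M^{-1}d)^2\Big)^{1/2}\le R.$$
Also $\hat q^\top d\ge0$ by (4). Hence, for $\tau\le j\le t$,
$$\bar G_j(x)\ge\bar G_j(b)-S,\qquad S:=R(20\eta/s+600sQ). \tag{7}$$

We apply (7) at $j=t-1$. If $t-1>\tau$, take $x=z_{t-1}$, which did not trigger an update. Otherwise take $x=b$. In both cases, (5) gives $\min\bar G_{t-1}\ge\bar G_{t-1}(b)-S-\eta$. Since $0\le\ell_t\le\zeta$,
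$$u'\ge\bar G_t(b)-E,\qquad E:=S+\eta+\zeta. \tag{8}$$
Combining (6) and (8),
$$\Phi'-\Phi\ge\tfrac3{10}(\alpha-\alpha')-E. \tag{9}$$

**Step 5: The effect of an update.** By Jensen's inequality, (5) and (8), both $G_t(b)$ and $G_t(z_t)$ are at most $u'+E$. Thus
$$\alpha^+\le(1-\lambda)\alpha'+\lambda(u'+E). \tag{10}$$

The new noise is $(1-\lambda)N$ plus an independent mean-zero term. Let the center $b^+$ attain $u^+$. Then $b^++(1-\lambda)N\in\Theta$ surely, and Jensen's inequality gives $\mathbb EG_t(b^++(1-\lambda)N)\le u^+$.

Put $w=\lambda/(4+\lambda)$, so that $(1-w)(1-\lambda)+5w=1$. Since $X=\mathbb EX+5N$, the point
$$(1-w)\big(b^++(1-\lambda)N\big)+wX$$
equals a constant plus $N$. It also lies in $\Theta$, so that constant is a feasible center for the old memory. Convexity now gives $u'\le(1-w)u^++w\alpha'$, that is,
$$u^+\ge u'-\tfrac\lambda4(\alpha'-u'). \tag{11}$$
From (10) and (11),
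$$\Phi^+-\Phi'\ge\tfrac\lambda4(\alpha'-u')-E. \tag{12}$$

**Step 6: Summation.** Add (9) and (12), and use $\alpha-u\le(\alpha'-u')+(\alpha-\alpha')$. This gives
$$\Phi^+-\Phi\ge\tfrac\lambda4(\alpha-u)-2E .$$
Choose $s=1/(4800kR)$. Then $300Rs=\lambda/4$, and the bound on $Q$ gives
$$2S\le\tfrac\lambda4(\alpha-u)+CkR^2\eta.$$
Since $R^2=448k^3$, each phase lowers $\Phi$ by at most $Ck^4\eta+2\zeta$.

The function $G_0$ varies by at most $4LD$ on $\Theta$, and $G_0(\theta^0)\le V_0(0)+\eta$. So initially $\alpha\le V_0(0)+\eta+4\sigma LD$ and $u\ge V_0(0)$, which gives
$$\Phi\ge\tfrac12\big(V_0(0)-\eta-4\sigma LD\big).$$
At the end, $\Phi\le\phi(y_\Gamma)/2$ by (3). Therefore
$$\mathrm{Reg}\le\eta+4\sigma LD+2(n+1)(Ck^4\eta+2\zeta),$$
which is the claimed bound.

**Step 7: Rounding.** We use the following result.

PROPOSITION 2 (Alweiss et al. 2021, Theorem 1.1). *There is a randomized online algorithm that assigns signs to any fixed sequence of $J$ vectors in the Euclidean unit ball of $\mathbb R^K$ so that, with probability at least $1-\beta$, every signed partial sum has $\ell_\infty$ norm at most $C\log(KJ/\beta)$.*

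We combine it with repeated halving, as in Dwivedi and Mackey (2024). Algorithm 1 runs on the unrounded states, so the $a_\gamma$ do not depend on the rounding.

Let $h=\lceil\log_2((K+1)\Gamma)\rceil$. By Carathéodory's theorem, there is a list of $2^h$ points of $\mathcal F(\omega_\gamma)$ whose mean is within $1/\Gamma$ of $a_\gamma$ in $\ell_\infty$. For $i=h,\dots,1$, pair up the $2^i$ remaining points. For each pair $(f,f')$, pass $(f-f')/\sqrt K$ to the $i$th copy of the signing algorithm, and keep $f$ or $f'$ according to the sign. The DM plays the last point left.

The copies are independent and persist across periods. The input to each copy is independent of its own coins, so Proposition 2 applies to it. Level $i$ changes the mean of a list by $2^{-i}\sum\pm(f-f')$. Sum over periods and levels, and take a union bound over the $h$ copies. With probability at least $1-\beta$, the final state changes by at most $C\sqrt K\log(K\Gamma/\beta)/\Gamma$ in $\ell_\infty$. The objective changes by at most $LD$ times this amount. ■

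### A.3. Proof of Theorem 2

**Construction.** Index the coordinates by $0,\dots,d$, where $d=K-1$. Put
$$\delta=\bar\eta/24,\qquad h=\big\lfloor\tfrac13\log_K(1/\bar\eta)\big\rfloor\ge50,\qquad J=dh.$$
For each integer $j$, let $i(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$, and let $s_j=K^{(j-J)/d}/(2d)$. For $1\le j\le J$ and $\varepsilon\in\{-1,0,1\}$, define
$$P_j^\varepsilon=\delta\Big(\{-\varepsilon e_{i(j)}/s_j\}\cup\{\pm2e_{i(l)}/s_l-6e_0:\ j-d<l\le j\}\Big).$$
The support function of this set is
$$p_j^\varepsilon(\theta)=\delta\max\{-\varepsilon\theta_{i(j)}/s_j,\ 2n_j(\theta)-6\theta_0\},\qquad n_j(\theta)=\max_{j-d<l\le j}|\theta_{i(l)}|/s_l .$$

Let $\varepsilon_1,\dots,\varepsilon_J$ be independent uniform signs. Form $J$ consecutive blocks of $\lfloor\Gamma/J\rfloor$ periods each. This is possible because $J\le K^{h+1}\le\Gamma$. In block $j$, the outcome set is
$$\tfrac12\mathbf 1_K+\frac\Gamma{\lfloor\Gamma/J\rfloor}P_j^{\varepsilon_j}.$$
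Any remaining period has the single outcome $\frac12\mathbf 1_K$.

The entries of $P_j^\varepsilon$ are at most $4\delta K^{h+2}$ in absolute value, and $2J\cdot4\delta K^{h+2}\le K^{3-h}\le1/2$. So all outcomes lie in $[0,1]^K$. We take $\Theta=B_*(1)$ and $\psi(\theta)=-\frac12\theta^\top\mathbf 1_K$. The forecasts are computed from the same sequence with every $\varepsilon_j$ replaced by $0$.

**The forecasts are accurate.** Fix $\theta\in\Theta$. If $n_j(\theta)\ge6\theta_0$, the second term attains the maximum in $p_j^\varepsilon(\theta)$ for every $\varepsilon$, so $p_j^{\varepsilon_j}(\theta)=p_j^0(\theta)$.

Let $j_0$ be the first index with $n_{j_0}(\theta)<6\theta_0$, if there is one. For $j\ge j_0$,
$$|p_j^{\varepsilon_j}(\theta)-p_j^0(\theta)|\le\delta|\theta_{i(j)}|/s_j\le6\delta\theta_0K^{-\lceil(j-j_0)/d\rceil}.$$
Since $\theta_0\le1$,
$$\sum_j|p_j^{\varepsilon_j}(\theta)-p_j^0(\theta)|\le6\delta\Big(1+\frac d{K-1}\Big)=12\delta. \tag{13}$$
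Hence $|H_t-\hat H_t|\le12\delta$ for every $t$, and $\eta\le\bar\eta$ by Proposition 1(b). Since $p_j^0\ge0$, (1) and (13) also give $V_0(0)\ge-12\delta$.

**Every policy loses.** Write $y_\Gamma-\frac12\mathbf 1_K=\sum_jx_j$, where $x_j\in\mathrm{Conv}(P_j^{\varepsilon_j})$ is the contribution of block $j$. It depends only on $\varepsilon_1,\dots,\varepsilon_j$ and the policy's own coins. Consider the martingale
$$\theta^j=e_0+\sum_{l=1}^j\varepsilon_ls_le_{i(l)}.$$
Summing geometric series gives $\|\theta^J\|_*\le\|\theta^J\|_1\le2$ and $n_j(\theta^j)\le2$. At $\theta^j$, the second term in the maximum defining $p_j^{\varepsilon_j}$ is thus at most $-2$, and the first is at least $-2$. Therefore
$$\mathbb E[(\theta^J)^\top x_j]=\mathbb E[(\theta^j)^\top x_j]\le\mathbb E\,p_j^{\varepsilon_j}(\theta^j)=-\delta\,\mathbb E[\varepsilon_j\theta^j_{i(j)}]/s_j=-\delta .$$
It follows that $\mathbb E\|y_\Gamma-\frac12\mathbf 1_K\|\ge J\delta/2$. Since $J\ge50$,
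$$\mathbb E[\mathrm{Reg}]\ge J\delta/2-12\delta\ge J\delta/4,$$
which has the claimed order. ■

### A.4. Proof of Theorem 3

LEMMA 2. *Let $F=\psi+H_t$ and $\hat F=\psi+\hat H_t$, where $\hat H_t$ is computed from a candidate continuation. Suppose that for all $\theta_1,\theta_2\in\Theta$, with midpoint $\theta$,*
$$F(\theta)+\hat F(\theta)\le F(\theta_1)+\hat F(\theta_2)+\Delta. \tag{14}$$
*Then $\eta_t\le\Delta\lceil\log_2\Gamma\rceil+8LD/\Gamma$.*

PROOF. Fix $y$, and add the linear function $\theta^\top y$ to $F$ and $\hat F$. The resulting functions $F^y$ and $\hat F^y$ still satisfy (14). Let $\theta^*$ and $\hat\theta$ be any minimizers of $F^y$ and $\hat F^y$, and put $\theta^{(j)}=\hat\theta+2^{-j}(\theta^*-\hat\theta)$.

Apply (14) to the pair $(\theta^{(j)},\hat\theta)$. Since $\hat\theta$ minimizes $\hat F^y$, this gives $F^y(\theta^{(j+1)})\le F^y(\theta^{(j)})+\Delta$. Hence $F^y(\theta^{(j)})\le F^y(\theta^*)+j\Delta$.

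Both $F$ and $\hat F$ are $2D$-Lipschitz, and $\Theta$ has diameter at most $2L$. The optimality of $\hat\theta$ gives $y^\top(\hat\theta-\theta^*)\le\hat F(\theta^*)-\hat F(\hat\theta)\le4LD$. Therefore $F^y(\hat\theta)\le F^y(\theta^{(j)})+8LD\,2^{-j}$. Take $j=\lceil\log_2\Gamma\rceil$ and use (2). ■

To prove the theorem, let $\theta$ be the midpoint of $\theta_1$ and $\theta_2$. By (1), for every $y$,
$$V_t(y)+\hat V_t(y)\le F(\theta_1)+\hat F(\theta_2)+2\theta^\top y.$$
By (2), this says that
$$F(\theta)+\hat F(\theta)-F(\theta_1)-\hat F(\theta_2)\le\mathrm{gap}_t(y,\theta)+\widehat{\mathrm{gap}}_t(y,\theta).$$
Taking the infimum over $y$ gives (14) with $\Delta=2\Delta_t$. Lemma 2 and Theorem 1 complete the proof. ■

### A.5. Proof of Theorem 4

**Reduction.** Take $K=m+1$ and the $\ell_1$ norm. Acceptance has the outcome $(r_\gamma,A_\gamma)$, and rejection has the outcome $0$. Let $\Theta=\{(1,-p):p\in[0,1]^m\}$ and $\psi(1,-p)=p^\top B/\Gamma$. Then $k=m$, $L=1$, $D=m+1$, and
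$$\phi(y)=y^{(0)}-\sum_{i=1}^m\big(y^{(i)}-B_i/\Gamma\big)^+,$$
where $y^{(0)}$ is the reward coordinate.

Run Algorithm 1 with $\sigma=1/\Gamma$ and with rounding. After period $t$, use the rest of the simulated path as the candidate continuation. Accept a request if the rounded policy accepts it and the capacity is available.

The number of requests refused because resource $i$ is exhausted is at most the amount by which the rounded policy exceeds $B_i$. Each refusal costs at most $1$. So the revenue is at least $\Gamma$ times the rounded policy's objective. The hindsight revenue is at most $\Gamma V_0(0)$. It therefore suffices to establish (14).

**One request.** Fix $p_1,p_2\in[0,1]^m$, with midpoint $p$. For a request $(r,A)$, define
$$Y_i=(r-A^\top p)^+-(r-A^\top p_i)^+\in[-1,1],\qquad i=1,2.$$
Put $x=A^\top p$ and $d=|A^\top(p_1-p_2)|/2$, so that $d\le x$. Then
$$Z:=-(Y_1+Y_2)=(d-|r-x|)^+.$$

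There are two cases.

- If $x\le1$, then $[x-d,x]\subseteq[0,1]$. So $\mathbb E[Z\mid A]\ge\nu d^2/2$, while $Y_1^2+Y_2^2\le2d^2$.
- If $x>1$, then one of the $Y_i$ is zero. So $Y_1^2+Y_2^2=Z^2\le Z$.

Since $\nu\le1$, both cases give $\mathbb E[Y_1^2+Y_2^2]\le(4/\nu)\,\mathbb EZ$ under $\Xi_\gamma$.

Let $\kappa=\nu/8$, and let $\tilde{\mathbb E}$ denote expectation under $\tilde\Xi_\gamma$. For $|v|\le1$, we have $e^v\le1+v+v^2$ and $|e^v-1|\le2|v|$. By the Cauchy–Schwarz inequality,
$$\tilde{\mathbb E}e^{\kappa Y_2}\le\mathbb Ee^{\kappa Y_2}+2\kappa\chi_\gamma\sqrt{\mathbb EY_2^2}\le1+\kappa\mathbb EY_2+2\kappa^2\mathbb EY_2^2+\chi_\gamma^2 .$$
Consequently,
$$\mathbb Ee^{\kappa Y_1}\cdot\tilde{\mathbb E}e^{\kappa Y_2}\le\exp\big(-\kappa\mathbb EZ+(8\kappa^2/\nu)\mathbb EZ+\chi_\gamma^2\big)=e^{\chi_\gamma^2}. \tag{15}$$

**All requests.** Let $U_t(p_1,p_2)$ be the sum, over $\gamma>t$, of $Y_1$ for the true request and $Y_2$ for the simulated request. Since $\psi$ is linear, (14) says exactly that $U_t\le\Gamma\Delta$. By independence, (15) and Markov's inequality,
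$$\Pr\Big[\kappa U_t(p_1,p_2)\ge\sum_\gamma\chi_\gamma^2+v\Big]\le e^{-v}.$$

Rounding $p_1$ and $p_2$ to a grid of mesh $1/(m\Gamma)$ changes $U_t$ by at most $4$. Take a union bound over $t$ and the $(m\Gamma+1)^{2m}$ pairs of grid points. With probability at least $1-\beta/2$, (14) holds for every $t$, with
$$\Gamma\Delta\le\frac C\nu\Big(m\log\frac{m\Gamma}\beta+\sum_\gamma\chi_\gamma^2\Big).$$
Lemma 2 and Theorem 1, with rounding failure probability $\beta/2$, complete the proof. ■
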